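# Jamming of Liu-Storey conjugate gradient methods for vector optimization without sufficient descent

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gonçalves, Lima and Prudente proved the global convergence of two Liu-Storey (LS) conjugate gradient methods for vector optimization that admit negative conjugate parameters. Both methods enforce a sufficient descent condition with a constant $c>0$. We determine how far this safeguard can be weakened for multiobjective problems, with an Armijo parameter below $1/2$. If only descent is enforced ($c=0$), the LS method with exact line searches converges to a noncritical point for an open set of strongly convex quadratic problems and starting points. This holds for any $n\ge2$ variables and $m\ge2$ objectives, and also for the Armijo-type variant. For $L$-Lipschitz gradients, that variant with $c=0$ is guaranteed to have only critical limit points if and only if its initial Lipschitz estimate is at least $2L$. Finally, for small $c>0$, the modified LS method has worst-case complexity $\Theta(c^{-1}\log(1/\epsilon))$ on strongly convex problems with $n\ge2$, $m\ge3$ and a fixed condition number $\kappa\ge27$.

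**Keywords:** Vector optimization, conjugate gradient methods, sufficient descent, jamming, lower bounds.

**AMS subject classifications:** 65K05, 90C29, 90C30, 90C60

## 1 Introduction

We start from the minimization of a single smooth function $f\colon\mathbb R^n\to\mathbb R$. The Liu-Storey (LS) conjugate gradient method [9] takes $d^0=-\nabla f(x^0)$ and iterates
$$x^{k+1}=x^k+\alpha_kd^k,\qquad d^{k+1}=-\nabla f(x^{k+1})-\frac{\langle\nabla f(x^{k+1}),\nabla f(x^{k+1})-\nabla f(x^k)\rangle}{\langle\nabla f(x^k),d^k\rangle}\,d^k .$$
With exact line searches it coincides with the Polak-Ribière-Polyak (PRP) and Hestenes-Stiefel (HS) methods. It then terminates finitely on strongly convex quadratics and converges on smooth strongly convex functions [12]. Powell's cycling examples [13], which led Gilbert and Nocedal [3] to analyze nonnegative conjugate parameters, are nonconvex. Dai et al. [1] later showed that in several convergence theorems plain descent can replace sufficient descent.

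Our subject is the multiobjective problem
$$\text{Minimize } F(x)=(F_1(x),\dots,F_m(x)),\quad x\in\mathbb R^n, \tag{1}$$
that is, vector optimization with the ordering cone $\mathbb R^m_+$. Conjugate gradient methods for (1) were introduced in [10]. Gonçalves, Lima and Prudente [4] studied three LS methods, two of which allow negative parameters: a modified method based on [8] and an Armijo-type method based on [14]. A negative parameter can destroy descent even after an exact line search [4, 5]. For this reason, the modified method restarts, and the Armijo-type method backtracks, unless the new direction satisfies a sufficient descent condition with a constant $c>0$. The recent method of [7] rescales negative parameters for the same purpose.

These examples of lost descent suggest a cheaper safeguard, namely to intervene only when descent is actually lost. The closest results we know on this issue are due to Lucambio Pérez and Prudente [11]. They show that the vector Fletcher-Reeves and Dai-Yuan methods can fail under the standard Wolfe conditions although all directions are descent directions. They also prove that, for those two methods, descent and the strong Wolfe conditions do ensure convergence.

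The LS method behaves differently. We prove that it can converge to a noncritical point when all directions are descent directions, all line searches are exact and all objectives are strongly convex quadratics. Two objectives in two variables suffice, and the failure survives all small perturbations of the coefficients and of the starting point. The directions alternate between two faces of the descent cone, and the steps shrink geometrically. This resembles the jamming of feasible direction methods in constrained optimization [16], from which we take the name.

Two further results concern the parameters of [4]. For the Armijo-type method, we find the exact value of the Lipschitz estimate from which plain descent is enough. For the modified method, we find the exact order in $c$ of the worst-case iteration count.

Section 2 collects basic facts. Section 3 states the algorithms and the theorems, and Section 4 gives two examples whose iterates can be followed by hand. Section 5 contains closing comments. The remaining proofs are in the Appendix.

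**Notation.** We write $g_i:=\nabla F_i$ and use the Euclidean norm. The set of $m$-tuples of strongly convex quadratic functions on $\mathbb R^n$ is denoted by $\mathcal Q_{n,m}$. It is an open subset of the space of coefficients.

## 2 Preliminaries

Following [2, 6], define
$$\mathcal D(x,d):=\max_i\langle g_i(x),d\rangle,\qquad v(x):=\arg\min_d\Big\{\mathcal D(x,d)+\tfrac12\|d\|^2\Big\}.$$
The steepest descent direction $v(x)$ is called $d_{SD}(x)$ in [4]. A vector $d$ is a *descent direction* at $x$ if $\mathcal D(x,d)<0$. The point $x$ is *critical* if there is no such direction or, equivalently, if $v(x)=0$. A step size $\alpha>0$ is *exact* if $\mathcal D(x+\alpha d,d)=0$. For strongly convex objectives, the exact step along a descent direction exists and is unique.

**Lemma 1.** *Let $F$ be continuously differentiable.*

*(a) The map $v$ is continuous, and $\mathcal D(x,v(x))=-\|v(x)\|^2$. The vector $-v(x)$ is the point of least norm in the convex hull of the $g_i(x)$. It is the only point $g$ of that hull with $\langle g_i(x),g\rangle\ge\|g\|^2$ for all $i$.*

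*(b) $-\mathcal D(x,d)\le\|v(x)\|\|d\|$.*

*(c) If every $g_i$ is $L$-Lipschitz, then $\mathcal D(\cdot,d)$ is $L\|d\|$-Lipschitz and $\|v(\cdot)\|$ is $L$-Lipschitz.*

*Proof.* Item (a) is standard; see [2, 6] and [11, Lemma 2.2]. It gives $\mathcal D(x,d)\ge\langle-v(x),d\rangle$, hence (b). For (c), note that $\mathcal D(\cdot,d)$ is a maximum of $L\|d\|$-Lipschitz functions and $\|v(\cdot)\|$ is a minimum of $L$-Lipschitz functions. □

For quadratic objectives the trapezoidal rule is exact, so
$$F_i(x+\alpha d)-F_i(x)\le\tfrac\alpha2\big(\mathcal D(x,d)+\mathcal D(x+\alpha d,d)\big)\qquad(\alpha>0). \tag{2}$$

If every $F_i$ is $\nu$-strongly convex with $L$-Lipschitz gradient, the merit function $\varphi(x):=\sup_y\min_i(F_i(x)-F_i(y))$, used for instance in [15], satisfies
$$\frac{\|v(x)\|^2}{2L}\le\varphi(x)\le\frac{\|v(x)\|^2}{2\nu}. \tag{3}$$
Indeed, $\min_i(F_i(x)-F_i(x+d))$ lies between $-\mathcal D(x,d)-L\|d\|^2/2$ and $-\mathcal D(x,d)-\nu\|d\|^2/2$, and it suffices to maximize over $d$.

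## 3 Liu-Storey methods with a weak descent test

Write $v^k:=v(x^k)$. Both methods stop if $v^k=0$ and otherwise iterate
$$d^0=v^0,\qquad x^{k+1}=x^k+\alpha_kd^k,\qquad d^{k+1}=v^{k+1}+\beta_{k+1}d^k. \tag{4}$$
They use the parameter
$$\beta^{LS}_{k+1}:=\frac{N_{k+1}}{-\mathcal D(x^k,d^k)},\qquad N_{k+1}:=\mathcal D(x^k,v^{k+1})-\mathcal D(x^{k+1},v^{k+1}),$$
and the Armijo condition
$$F_i(x^{k+1})\le F_i(x^k)+\rho\alpha_k\mathcal D(x^k,d^k),\qquad i=1,\dots,m. \tag{5}$$
Throughout, $0<\rho<1/2$. Given $c\in[0,1)$, the *descent test* for $d^k$ is
$$\mathcal D(x^k,d^k)\le-c\|v^k\|^2,\qquad\text{and}\quad\mathcal D(x^k,d^k)<0\ \text{ if }v^k\ne0. \tag{6}$$
For $c>0$ this is the sufficient descent condition. For $c=0$ it asks only for descent.

**Algorithm M. Modified LS method.** The parameters are $\sigma\in(\rho,1)$, $t>0$ and $\eta>0$.

*Step 1.* Choose $\alpha_k>0$ satisfying (5) and $|\mathcal D(x^{k+1},d^k)|\le\sigma|\mathcal D(x^k,d^k)|$.

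*Step 2.* With $\Lambda:=\max_i\|g_i(x^{k+1})-g_i(x^k)\|$, set
$$\beta_{k+1}:=\max\Big\{\beta_{k+1}^{LS}-t\frac{\Lambda^2\,\mathcal D(x^{k+1},d^k)}{\mathcal D(x^k,d^k)^2},\ \frac{-1}{\|d^k\|\min\{\eta,\|v^k\|\}}\Big\}.$$

*Step 3.* If $d^{k+1}$ fails (6), restart by setting $\beta_{k+1}:=0$.

**Algorithm A. Armijo-type LS method.** The parameters are $\mu\in(0,1)$ and $0<L_0<\bar M$.

*Step 1.* Set $\tau_k:=-(1-c)\mathcal D(x^k,d^k)/(L_k\|d^k\|^2)$.

*Step 2.* Take as $\alpha_k$ the first of $\tau_k,\mu\tau_k,\mu^2\tau_k,\dots$ for which (5) holds and $d^{k+1}$, computed with $\beta_{k+1}=\beta_{k+1}^{LS}$, passes (6).

*Step 3.* Set $L_{k+1}:=\max\{L_k,\min\{|N_{k+1}|/\|x^{k+1}-x^k\|,\bar M\}\}$.

Algorithm 2 of [4] is Algorithm M with $t>1/2$ and $c=1-1/(2t)$; we use the matrix norm of the implementation in [4]. Algorithm 3 of [4] is Algorithm A with $c>0$. For Lipschitz gradients and a bounded level set, Theorem 2 of [4] gives $\liminf\|v^k\|=0$ for the former, and Theorem 3 of [4] shows that all limit points of the latter are critical.

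By (2), exact steps are admissible in Algorithm M when the objectives are quadratic. Our main result, proved in Appendix A, shows that the two theorems of [4] fail at $t=1/2$ and at $c=0$, respectively.

**Theorem 1.** *Let $n\ge2$, $m\ge2$ and $c=0$, and fix the other parameters. Consider either Algorithm M with exact line searches or Algorithm A. There is a nonempty open set of pairs $(F,x^0)\in\mathcal Q_{n,m}\times\mathbb R^n$ for which the algorithm generates an infinite sequence with the following properties.*

*(a) For all $k$, $\beta_{k+1}=\beta_{k+1}^{LS}$ and $\mathcal D(x^k,d^k)<0$. No truncation, restart or backtracking occurs.*

*(b) The sequence $\{x^k\}$ converges R-linearly to a point that is not critical.*

**Remark.** By (a), Theorem 1 applies to the unmodified LS method with exact line searches. It also applies to the untruncated HS method, whose denominator $\mathcal D(x^{k+1},d^k)-\mathcal D(x^k,d^k)$ then equals that of LS. Since the term containing $t$ vanishes for exact steps, the failure at $t=1/2$ is caused by the restart constant $1-1/(2t)$.

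The PRP method, which is the same method when $m=1$, does not jam. The next statement adapts the argument of [12] and is proved in Appendix C.

**Proposition 1.** *Let the $F_i$ be strongly convex with Lipschitz gradients. Consider (4) with exact line searches and the PRP parameter $\beta_{k+1}=N_{k+1}/\|v^k\|^2$, restarted only when descent is lost. If the sequence is infinite, then $v^k\to0$.*

In [4] it is recommended that the Lipschitz estimate should not greatly exceed the true constant. An overestimate by a factor of two is exactly what makes sufficient descent unnecessary.

**Theorem 2.** *Consider Algorithm A with $c=0$, and let $L>0$.*

*(a) Suppose that every $g_i$ is $L$-Lipschitz. If $L_0\ge2L$, or if $m=1$, then every limit point of $\{x^k\}$ is critical.*

*(b) If $L_0<2L$, there are two convex objectives on $\mathbb R^2$ with $L$-Lipschitz gradients, and a starting point, such that $\{x:F(x)\le F(x^0)\}$ is bounded and $\{x^k\}$ converges to a noncritical point.*

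Part (a) is proved in Appendix B and part (b) in Example 1.

We now turn to small positive $c$. The usual Zoutendijk estimate guarantees a decrease proportional to $c^2$ per iteration. The correct order, over three consecutive iterations, is $c$.

**Theorem 3.** *(a) Let every $F_i$ be $\nu$-strongly convex with $L$-Lipschitz gradient, and put $\kappa:=L/\nu$. There is $\gamma\in(0,1)$, depending only on $\kappa$, $\rho$ and $\sigma$, such that every run of Algorithm M with $t\le1$ and $c\in(0,1)$ satisfies*
$$\|v^k\|^2\le\kappa\,(1-\gamma c)^{\lfloor k/3\rfloor}\|v^0\|^2 .$$

*(b) There is an absolute constant $c_0>0$ with the following property. For every $c\in(0,c_0]$ and any values of the other parameters, there are $F\in\mathcal Q_{2,3}$ with $\kappa\le27$ and a noncritical $x^0$ for which Algorithm M with exact line searches and Algorithm A both give*
$$\|v^k\|\ge\frac15\Big(\frac{2-c}{2+c}\Big)^k\|v^0\|\qquad\text{for all }k\ge0.$$

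Part (a) is proved in Appendix C and part (b) in Example 2. The example extends to all $m\ge3$ and $n\ge2$ by repeating an objective and adding a multiple of the squared norm of the new variables. Thus, for fixed $\kappa\ge27$, $\rho$ and $\sigma$, and for $\epsilon\le1/25$, the worst-case number of iterations that Algorithm 2 of [4] needs to reach $\|v^k\|\le\epsilon\|v^0\|$ on such problems is
$$\Theta\Big(\frac{\log(1/\epsilon)}{t-1/2}\Big)\qquad\text{as }t\downarrow1/2 .$$

## 4 Explicit examples

Call a run *plain* if it is computed without the lower truncation in Algorithm M, or with $L_k\equiv L_0$ in Algorithm A. By the next lemma, it suffices to construct plain runs for one convenient value of $L_0$.

**Lemma 2.** *(a) Replacing $(F,L_0)$ by $(\lambda F,\lambda L_0)$, with $\lambda>0$, preserves the iterates of a plain run.*

*(b) Let the gradients be $L$-Lipschitz. Suppose that a plain run has no restarts and satisfies $\|v^k\|,\|d^k\|\le R$ for all $k$. If $0<r\le\min\{1/(2\eta R),L_0/(LR)\}$, then $\{rx^k\}$ is a run of the actual algorithm on the problem $x\mapsto r^2F(x/r)$.*

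*Proof.* In (a), $v^k$ and $d^k$ are multiplied by $\lambda$, $\alpha_k$ is divided by $\lambda$, and all tests are unchanged.

In (b), $x^k$, $v^k$ and $d^k$ are multiplied by $r$, while $\alpha_k$, $\beta_k$ and $L$ are unchanged. In the scaled run,
$$|\beta_{k+1}|\|d^k\|=\|d^{k+1}-v^{k+1}\|\le2rR\le1/\eta,$$
so the truncation is inactive. Lemma 1(c) gives $|N_{k+1}|/\|x^{k+1}-x^k\|\le LrR\le L_0$, so $L_k\equiv L_0$. □

**Example 1 (proof of Theorem 2(b)).** Given $L_0<2L$, there is $\lambda\in(0,L]$ with $L_0/\lambda\in[1.99,2)$. By Lemma 2, we may therefore assume $L=1$ and $L_0\in[1.99,2)$, and consider a plain run. Let
$$F_1(y,z)=\psi(y)+z,\qquad F_2(y,z)=\tfrac12y^2-z,\qquad \psi(y)=\begin{cases}y^2/2,&y\le4,\\4y-8,&y\ge4.\end{cases}$$
These functions are convex with $1$-Lipschitz gradients, and the sets $\{x:F(x)\le F(x^0)\}$ are bounded. For $y\le4$ we have $v(y,z)=(-y,0)$. The first trial step always satisfies (5), because
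$$F_i(x^k+\tau_kd^k)-F_i(x^k)\le\big(1-\tfrac1{2L_0}\big)\tau_k\mathcal D(x^k,d^k).$$

Start at $x^0=(5,0)$. The gradients there are $(4,1)$ and $(5,-1)$, so $d^0=-(4,1)$. The first trial gives $y_1=5-4/L_0\in(2.98,3)$ and $\beta_1=y_1(y_1-4)/17$. Hence $d^1$ is a positive multiple of $(-1,\zeta_1)$, where
$$\zeta_1=\frac{4-y_1}{1+4y_1}\in\Big(\frac1{13},\frac1{12}\Big).$$
For $y\le4$ and $\zeta>0$ we have $\mathcal D((y,z),(-1,\pm\zeta))=\zeta-y$, so this trial is accepted.

Suppose that $d^k$ is a positive multiple of $(-1,\pm\zeta_k)$, with $0<\zeta_k<y_k\le4$, and put $q_k:=L_0(1+\zeta_k^2)>1$. The first trial gives
$$y_{k+1}=y_k-\frac{y_k-\zeta_k}{q_k}\in(\zeta_k,y_k),\qquad N_{k+1}=-y_{k+1}(y_k-y_{k+1}).$$
Consequently,
$$d^{k+1}=y_{k+1}\Big(1-\frac1{q_k}\Big)(-1,\mp\zeta_{k+1}),\qquad\zeta_{k+1}=\phi(\zeta_k),\qquad\phi(\zeta):=\frac{\zeta}{L_0(1+\zeta^2)-1}.$$
The function $\phi$ increases on $[0,1/2]$ and fixes $\zeta_*:=\sqrt{2/L_0-1}\in(0,1/13)$. Moreover, $\phi(\zeta)<\zeta$ for $\zeta>\zeta_*$. By induction, $\zeta_*<\zeta_{k+1}<\zeta_k<y_{k+1}$. Thus every first trial is accepted, and $\zeta_k\downarrow\zeta_*$.

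The sequence $\{y_k\}$ is positive and decreasing, so $y_k-\zeta_k=q_k(y_k-y_{k+1})\to0$. Also $|z_{k+1}-z_k|\le y_k-y_{k+1}$. Therefore $\{x^k\}$ converges to a point at which $v=(-\zeta_*,0)\ne0$. □

**Example 2 (proof of Theorem 3(b)).** Put $\omega:=c/4$ and $q:=(1-2\omega)/(1+2\omega)=(2-c)/(2+c)$. Define
$$F_1(y,z)=\frac{(2-\omega)(y+2z)^2+4(z-\omega y)^2}{(1+2\omega)^2},\qquad F_2(y,z)=F_1(y,-z),\qquad F_3(y,z)=\frac{y^2+4z^2}2 .$$
At $\omega=0$ the Hessians of $F_1$ and $F_2$ have eigenvalues $14\pm\sqrt{164}\in(1,27)$. Hence $\kappa\le27$ for small $c$. By Lemma 2, we may consider plain runs with $L_0=8(1-c)/5$.

Let $x_\pm:=(1,\pm\omega)$, $p_\pm:=(-1,\pm\frac12)$, $x^0:=x_+-\frac52p_+$ and $\bar s:=(1-q)/q$. Substitution gives
$$\langle g_1(x_+-sp_+),p_+\rangle=-2s,\qquad g_1(x^0)=(4,-2),\qquad x_+=q\,(x_--\bar sp_-). \tag{7}$$
At $\omega=0$ the gradients and directional derivatives of $F_1,F_2,F_3$ are as follows.

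| Point | Gradients | Along $p_+$ | Along $(-1,0)$ |
|---|---|---|---|
| $(1,0)$ | $(4,8),\ (4,-8),\ (1,0)$ | $0,\ -8,\ -1$ | $-4,\ -4,\ -1$ |
| $(7/2,-5/4)$ | $(4,-2),\ (24,-58),\ (7/2,-5)$ | $-5,\ -53,\ -6$ | $-4,\ -24,\ -7/2$ |

Each of the four maxima is attained by a single objective, so the maximizing indices persist for small $c$. Lemma 1(a) then gives $v(x^0)=-g_1(x^0)=4p_+$ and $v(x_+)=-g_3(x_+)=-(1,4\omega)$.

Consider an iteration from $x=x_+-sp_+$, where $s\in\{5/2,\bar s\}$, along a positive multiple of $p_+$. By the table and (7), $\mathcal D(x,p_+)=-2s$ and $\mathcal D(x_+,p_+)=0$. So the exact step ends at $x_+$. By the choice of $L_0$, so does the first trial of Algorithm A, and (5) follows from (2).

The maximum in $\mathcal D(x,v(x_+))$ is attained by $F_3$, so the numerator of the LS parameter is $-s(1-8\omega)$. The new direction is
$$d^+=v(x_+)-\frac{1-8\omega}2\,p_+=\frac{1+8\omega}2\,p_- .$$
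By (7), homogeneity and the symmetry $z\mapsto-z$, we have $\mathcal D(x_+,p_-)=-2q\bar s=-2(1-q)$. Hence, for small $c$,
$$-\mathcal D(x_+,d^+)=\frac{4\omega(1+8\omega)}{1+2\omega}\ge4\omega(1+16\omega^2)=c\|v(x_+)\|^2 ,$$
and $d^+$ passes (6).

The last identity in (7) shows that the next iteration is of the same kind, with $s=\bar s$, after reflection and scaling by $q$. Therefore $x^k=q^{k-1}(1,(-1)^{k-1}\omega)$ and $\|v^k\|\ge q^{k-1}$ for all $k\ge1$. Since $\|v^0\|=\sqrt{20}<5$, the bound follows. □

## 5 Final remarks

For the vector LS and HS methods, restarting only when descent is lost does not ensure convergence, even with exact line searches on strongly convex quadratics. The restrictions $t>1/2$ and $c>0$ in the convergence theorems of [4] therefore cannot be extended to their endpoints.

Two questions remain open here. For Algorithm M, Theorem 1 concerns exact steps and says nothing about any particular inexact Wolfe procedure. The lower bound in Theorem 3 uses three objectives, and we do not know whether the order $c^{-1}\log(1/\epsilon)$ is attained with two.

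# Appendix

## A Proof of Theorem 1

We construct plain runs with $L_0=1$. Their vectors $v^k$ and $d^k$ will be bounded uniformly over the open set, so Lemma 2 applies with a single $r$ and preserves openness.

Choose $a_1,a_2\in\mathbb R^n$ with $\|a_1\|^2=15$, $\langle a_1,a_2\rangle=10$ and $\|a_2\|^2=17$, and let $\Pi$ be their span. Write $x=\xi_1a_1+\xi_2a_2+y$ with $y\perp\Pi$. The reference problem $\bar F\in\mathcal Q_{n,m}$ is
$$\begin{aligned}\bar F_1(x)&=-\xi_2+\tfrac12\big(15\xi_1^2+20\xi_1\xi_2+7\xi_2^2+\|y\|^2\big),\\ \bar F_2(x)&=-\xi_1+\tfrac12\big(14\xi_1^2+2\xi_1\xi_2+17\xi_2^2+\|y\|^2\big),\end{aligned}$$
with $\bar F_l=\bar F_1+\bar F_2$ for $l\ge3$. The reference starting point is $\bar x:=-a_1$.

We write vectors of $\Pi$ in the coordinates $\xi$. On $\Pi$, the linear forms $\langle g_1(x),\cdot\rangle$ and $\langle g_2(x),\cdot\rangle$ of $\bar F$ have the coefficients
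$$(15\xi_1+10\xi_2,\ -1+10\xi_1+7\xi_2)\quad\text{and}\quad(-1+14\xi_1+\xi_2,\ \xi_1+17\xi_2). \tag{8}$$
Lemma 1(a) gives
$$v(0)=\frac{a_1+a_2}{52}=-\frac{27g_1(0)+25g_2(0)}{52},\qquad v(\bar x)=a_1=-\frac{9g_1(\bar x)+g_2(\bar x)}{10}.$$
At both points $g_1\ne g_2$, both weights are positive, and $\langle g_l,v\rangle=-2\|v\|^2$ for $l\ge3$. Hence, for $F$ near $\bar F$ and $x$ near $0$ or $\bar x$, the vector $-v(x)$ is the projection of the origin onto the line through $g_1(x)$ and $g_2(x)$. In particular, $w(x):=v(x)/\|v(x)\|^2$ is smooth in $(F,x)$ there, and
$$\langle g_1(x),w(x)\rangle=\langle g_2(x),w(x)\rangle=-1. \tag{9}$$

Let $H_i(\cdot,\cdot)$ be the Hessian form of $F_i$. Put $W_i:=H_i$ for Algorithm M and $W_i:=\langle\cdot,\cdot\rangle$ for Algorithm A. For $\{i,j\}=\{1,2\}$, define $\Phi_i(F,x,p):=(F,x^+,p^+)$ by
$$s:=-\frac{\langle g_i(x),p\rangle}{W_i(p,p)},\qquad x^+:=x+sp,\qquad\hat p:=w(x^+)-\frac{H_j(p,w(x^+))}{W_i(p,p)}\,p,\qquad p^+:=\frac{\hat p}{\xi_j(\hat p)}. \tag{10}$$
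We call $s$ the *step* of $\Phi_i$. For $\bar F$ we have
$$W_1(a_1,a_1)=H_2(a_1,a_1+a_2)=15,\qquad W_2(a_2,a_2)=H_1(a_2,a_1+a_2)=17.$$
Therefore
$$\Phi_1(\bar F,\bar x,a_1)=\Phi_1(\bar F,0,a_1)=(\bar F,0,a_2),\qquad\Phi_2(\bar F,0,a_2)=(\bar F,0,a_1). \tag{11}$$
The maps are smooth near these three arguments, whatever the sign of $s$. We first show that they describe the algorithms as long as the steps are positive.

**Lemma 3.** *Let $(F,x,p)$ be close enough to one of the three arguments in (11), and let $\Phi_i$ be the corresponding map. If $x$ is near $\bar x$, assume that $p$ is a positive multiple of $v(x)$. Then $\mathcal D(x,p)=-sW_i(p,p)$.*

*If moreover $s>0$ and the search direction at $x$ is a positive multiple of $p$, then the exact step (Algorithm M) or the first trial (Algorithm A) ends at $x^+$ and satisfies (5). The new LS direction is $\|v(x^+)\|^2\hat p$, a positive multiple of $p^+$.*

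*Proof.* For $\bar F$ at the origin, $\langle g_i,a_i\rangle=0$ and $\langle g_l,a_i\rangle=-1$ for $l\ne i$. So the index $i$ attains the maximum in $\mathcal D(x^+,p)$, and also in $\mathcal D(x,p)$ when $x$ is near $0$. When $x$ is near $\bar x$, it attains the latter by (9). Thus
$$\mathcal D(x,p)=-sW_i(p,p),\qquad\mathcal D(x^+,p)=\Big(1-\frac{H_i(p,p)}{W_i(p,p)}\Big)\mathcal D(x,p).$$
This identifies the step for both algorithms. The quotient $H_i(p,p)/W_i(p,p)$ is close to $1$ and $\rho<1/2$, so (2) gives (5).

Let $w^+:=w(x^+)$. For $\bar F$, the derivatives of $F_1$, $F_2$ and $F_l$ ($l\ge3$) along $a_1+a_2$ are $-1,-1,-2$ at $0$ and $-26,-16,-42$ at $\bar x$. Hence only $l=1,2$ can attain $\mathcal D(x,w^+)$. For these indices, (9) gives
$$\langle g_l(x),w^+\rangle=-1-sH_l(p,w^+).$$
At the reference values, $H_i(p,w^+)-H_j(p,w^+)$ equals $10$ for $i=1$ and $1$ for $i=2$. Since $s>0$, the maximum is attained by $j$, and
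$$\mathcal D(x,w^+)-\mathcal D(x^+,w^+)=-sH_j(p,w^+).$$
Substitution in (4) gives the stated direction. Finally, $\xi_j(\hat p)$ is close to $1$. □

Let $Z$ be the affine space of triples $(F,x,p)$ with $F$ quadratic and $\xi_2(p)=1$. Put $z^*:=(\bar F,0,a_2)$ and $T:=\Phi_1\circ\Phi_2$. Starting from $z\in Z$ near $z^*$, apply $\Phi_2,\Phi_1,\Phi_2,\dots$, and denote the successive steps by $s_1(z),s_2(z),\dots$. Define
$$S:=(s_1,s_2,s_3),\qquad\text{so that}\qquad S(z^*)=0\quad\text{and}\quad S\circ T=(s_3,s_4,s_5).$$
Let $(P,Q):=(178,571)$ for Algorithm M and $(P,Q):=(160,265)$ for Algorithm A.

**Lemma 4.** *On a neighborhood of $z^*$ in $Z$, there are a constant $C$ and a continuous $3\times3$ matrix function $M$ such that*
$$\|T(z)-z\|\le C\|S(z)\|,\qquad S(T(z))=M(z)S(z).$$
*The matrix $M(z^*)$ maps $(s_1,s_2,s_3)$ to $(s_3,s_4,s_5)$, where*
$$255s_4=(255-P)s_2-Qs_3,\qquad255s_5=21s_3+5s_4. \tag{12}$$

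*Proof.* We first check that $S(z)=0$ implies $T(z)=z$. In that case $x$ does not move. By (10), the direction $p''$ of $T(z)$ lies in the span of $p$ and $w(x)$. Since $s_1=s_3=0$, both $p$ and $p''$ are orthogonal to $g_2(x)$, whereas $\langle g_2(x),w(x)\rangle=-1$. So $p''$ is a multiple of $p$, and the normalization gives $p''=p$.

Next we linearize on the invariant three-dimensional slice where $F=\bar F$ and $x,p\in\Pi$. The symbol $\simeq$ denotes equality up to terms of second order in the deviation from the reference values. By (8) and (9),
$$w\simeq(1+w_1,\,1+w_2),\qquad w_1:=15\xi_1+18\xi_2,\quad w_2:=25\xi_1+17\xi_2 .$$
Below, $w_1$ and $w_2$ are evaluated at the new point $\xi^+$.

*The map $\Phi_1$.* Write $p=(1,\varepsilon)$ and $p^+=(\varepsilon^+,1)$. Then $15s\simeq\varepsilon-15\xi_1-10\xi_2$ and $\xi^+\simeq(\xi_1+s,\xi_2)$, so
$$\varepsilon\simeq15\xi_1^++10\xi_2^+. \tag{13}$$
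For both algorithms, $W_1(p,p)\simeq15+20\varepsilon$ and $H_2(p,w)\simeq15+18\varepsilon+14w_1+w_2$. Hence
$$15\varepsilon^+\simeq2\varepsilon+w_1-w_2\simeq20\xi_1^++21\xi_2^+. \tag{14}$$

*The map $\Phi_2$.* Write $p=(\varepsilon,1)$ and $p^+=(1,\varepsilon^+)$. Then $17s\simeq\varepsilon-\xi_1-17\xi_2$ and $\xi^+\simeq(\xi_1,\xi_2+s)$, so $\varepsilon\simeq\xi_1^++17\xi_2^+$. We have $H_1(p,w)\simeq17+25\varepsilon+10w_1+7w_2$ and $W_2(p,p)\simeq17+2\chi\varepsilon$, where $\chi=1$ for Algorithm M and $\chi=10$ for Algorithm A. Hence
$$17\varepsilon^+\simeq10(w_2-w_1)-(25-2\chi)\varepsilon\simeq(75+2\chi)\xi_1^+-(435-34\chi)\xi_2^+. \tag{15}$$

Let $\xi^k$ be the point from which the step $s_k$ is taken. Insert (14) and (15) in the formula for the following step. For each fixed $k\ge2$, this gives
$$255s_k\simeq\begin{cases}5\xi_1^k-234\xi_2^k,&k\text{ odd},\\-P\xi_1^k-Q\xi_2^k,&k\text{ even},\end{cases} \tag{16}$$
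because $P=180-2\chi$ and $Q=605-34\chi$. Since $\xi^4-\xi^2\simeq(s_2,s_3)$ and $\xi^5-\xi^3\simeq(s_4,s_3)$, taking differences in (16) yields (12) to first order.

The derivative of $S$ at $z^*$ is invertible on the slice. Indeed, along a vector in its kernel, $\xi^1$, $\xi^2$ and $\xi^3$ agree to first order. The two linear forms in (16) are independent, so these points vanish to first order. Then $s_1\simeq0$ gives $\varepsilon\simeq0$.

Thus $S$ is a submersion at $z^*$ on the whole space $Z$, and it can be completed to smooth local coordinates $(S,u)$. Any smooth map $f$ vanishing on $\{S=0\}$ satisfies
$$f(S,u)=\Big(\int_0^1\partial_Sf(\theta S,u)\,d\theta\Big)S.$$
Applying this to $T-\mathrm{id}$ and to $S\circ T$ gives $C$ and $M$. Differentiating $S\circ T=MS$ at $z^*$ along the slice shows that $M(z^*)$ is given by (12). □

Consider the closed cone
$$\Gamma:=\{(s_1,s_2,s_3)\ :\ 0\le s_1\le s_2,\ \ s_2\le255s_3\le12s_2\}.$$

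**Lemma 5.** *Let $\mathcal B$ be a sufficiently small ball centered at $z^*$. If $z$ is close enough to $z^*$ and $S(z)\in\operatorname{int}\Gamma$, then the $T$-orbit of $z$ stays in $\mathcal B$. Moreover, all steps $s_k(z)$ are positive, and they tend to zero geometrically.*

*Proof.* Take an element of $\Gamma$ with $s_2=255$, so that $1\le s_3\le12$. For both values of $(P,Q)$, (12) gives $50<s_4<95$. Hence
$$0<s_3<s_4,\qquad s_4<255s_5=5s_4+21s_3<12s_4,\qquad s_4<s_2/2.$$
These inequalities are strict and the section $\{s_2=255\}$ of $\Gamma$ is compact. So, for all $z$ in a small ball $\mathcal B$, the matrix $M(z)$ maps $\Gamma\setminus\{0\}$ into $\operatorname{int}\Gamma$ and at least halves the second coordinate.

On $\Gamma$ we have $\|S\|\le2s_2$. As long as the orbit stays in $\mathcal B$, Lemma 4 therefore gives
$$S(T^kz)\in\operatorname{int}\Gamma,\qquad\|S(T^kz)\|\le2^{1-k}s_2(z),\qquad\|T^{k+1}z-z\|\le4Cs_2(z).$$
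Since $s_2(z)\to0$ as $z\to z^*$, induction shows that the orbit never leaves $\mathcal B$ when $z$ is close enough to $z^*$. □

It remains to show that the initial choice $d^0=v(x^0)$ can lead into this region.

*Proof of Theorem 1:* For $(F,x^0)$ near $(\bar F,\bar x)$, let
$$E(F,x^0):=\Phi_1\big(F,\,x^0,\,v(x^0)/\xi_1(v(x^0))\big).$$
This map is smooth, its step $s_0$ is close to $1$, and $E(\bar F,\bar x)=z^*$.

Take $F=\bar F$ and $x^0=(-1+\zeta_1,\zeta_2)\in\Pi$, and write the normalized initial direction as $p=(1,\varepsilon)$. By (9), $\langle g_1(x^0)-g_2(x^0),p\rangle=0$. With (8), this gives
$$10\varepsilon\simeq\zeta_1+9\zeta_2,\qquad\xi_2^1=\zeta_2+s_0\varepsilon\simeq\zeta_2+\varepsilon .$$
For both algorithms,
$$\langle g_1(x^1),p\rangle=s_0\big(H_1(p,p)-W_1(p,p)\big)=O(\varepsilon^2).$$
So (13) holds for this first step too. Consequently (14) holds, and (16) is valid also for $k=1$.

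The linearized map $\zeta\mapsto\xi^1$ is invertible, because $\xi^1\simeq0$ forces $\varepsilon\simeq0$ and then $\zeta\simeq0$. The linearized map $\xi^1\mapsto(s_1,s_2)$ is invertible by the independence of the two forms in (16). Hence there is a vector $\zeta^\circ$ such that $\zeta=h\zeta^\circ$ gives $s_1\simeq h$ and $s_2\simeq7h$. Subtracting the cases $k=1$ and $k=3$ of (16), we get
$$255s_3\simeq21s_1+5s_2\simeq56h .$$
The vector $(1,7,56/255)$ lies in $\operatorname{int}\Gamma$. Therefore $S(E(\bar F,x^0))\in\operatorname{int}\Gamma$ for all small $h>0$.

It follows that the pairs $(F,x^0)$ in a small open neighborhood of $(\bar F,\bar x)$ with $S(E(F,x^0))\in\operatorname{int}\Gamma$ form a nonempty open set. For each such pair, Lemma 5 shows that all steps are positive and that all states remain where Lemma 3 applies. By Lemma 3, every direction passes (6) with $c=0$. So the algorithm follows the maps $\Phi_i$ without restarting or backtracking.

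The steps decrease geometrically, so $\{x^k\}$ converges R-linearly. Its limit is near the origin, where $\|v\|$ is close to $1/\sqrt{52}$. The limit is therefore not critical. □

## B Proof of Theorem 2(a)

Here and in Appendix C we use
$$u^k:=\frac{d^k}{\|d^k\|},\qquad\delta_k:=-\mathcal D(x^k,u^k)>0,\qquad\ell_k:=\|x^{k+1}-x^k\| .$$

The trial points are $x^+=x^k+\ell u^k$ with $\ell=\mu^j\delta_k/L_k$, where $L_0\le L_k\le\bar M$. By Lemma 1(c), the corresponding new direction has the form
$$d^+=v(x^+)+ru^k,\qquad|r|\le\frac{L\ell}{\delta_k}\|v(x^+)\|\le\frac L{L_0}\|v(x^+)\|. \tag{17}$$
Condition (5) holds whenever $\ell\le2(1-\rho)\delta_k/L$. Moreover,
$$\mathcal D(x^+,d^+)\le-\|v(x^+)\|^2+\frac{L\ell}{\delta_k}\|v(x^+)\|\max_i\|g_i(x^+)\|. \tag{18}$$
In particular, the line search terminates at every noncritical iterate.

Suppose that $x^*$ is a noncritical limit point, and put $v^*:=v(x^*)$. The decreasing sequence $\{F_1(x^k)\}$ then converges. Since
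$$F_1(x^k)-F_1(x^{k+1})\ge\rho\ell_k\delta_k\ge\rho L_0\ell_k^2,$$
we have $\ell_k\to0$. Let $U$ be the set of unit vectors $u$ such that $(x^*,u)$ is a limit point of $\{(x^k,u^k)\}$. It is nonempty and compact.

We claim that
$$\mathcal D(x^*,u)=0\qquad\text{for all }u\in U. \tag{19}$$
Otherwise, along a subsequence, $x^k\to x^*$ and $\delta_k\ge\delta>0$. By (18) and the bound preceding it, there is $\bar\ell>0$ such that every trial with $\ell\le\bar\ell$ is accepted for all large $k$ in that subsequence. Then $\ell_k\ge\min\{\delta/\bar M,\mu\bar\ell\}$, which contradicts $\ell_k\to0$.

Let $u\in U$. Since $\ell_k\to0$, (17) provides a subsequence along which $x^{k+1}\to x^*$ and
$$d^{k+1}\to d^*:=v^*+ru,\qquad|r|\le(L/L_0)\|v^*\|.$$
If $d^*\ne0$, then $d^*/\|d^*\|\in U$.

If $m=1$, then $\mathcal D(x^*,\cdot)$ is linear, so $\mathcal D(x^*,d^*)=-\|v^*\|^2<0$. This contradicts (19).

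If $L_0\ge2L$, then (17) shows that every element of $U$ makes an angle of at most $\pi/6$ with $v^*$. Choose $u\in U$ with the smallest angle $\theta$. By (19), $\theta>0$. Since $u$ is not parallel to $v^*$ and $|r|\le\|v^*\|/2$, we have $\|d^*\|>|r|$. The angle $\theta'$ between $d^*$ and $v^*$ therefore satisfies
$$\sin\theta'=\frac{|r|\sin\theta}{\|d^*\|}<\sin\theta,$$
which contradicts the choice of $u$. □

## C Proofs of Theorem 3(a) and Proposition 1

*Proof of Theorem 3(a):* Strong convexity and Lemma 1(c) give $\nu\ell_k\le\mathcal D(x^{k+1},u^k)+\delta_k\le L\ell_k$. Step 1 of Algorithm M and Lemma 1 then yield
$$\frac{(1-\sigma)\delta_k}L\le\ell_k\le\frac{2\delta_k}\nu,\qquad\delta_k\le\|v^k\|,\qquad\big|\|v^{k+1}\|-\|v^k\|\big|\le2\kappa\delta_k. \tag{20}$$
Truncation and restarts do not increase $|\beta_{k+1}|$. As $t\le1$,
$$|\beta_{k+1}|\|d^k\|\le\frac{L\ell_k\|v^{k+1}\|+L^2\ell_k^2}{\delta_k}\le2\kappa\|v^{k+1}\|+4\kappa^2\delta_k .$$
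With $B:=13\kappa^2$, it follows from (20) that
$$|\beta_{k+1}|\|d^k\|\le B\|v^k\|,\qquad\|d^{k+1}\|\le B\|v^k\|. \tag{21}$$

Put $\Delta_{i,k}:=F_i(x^k)-F_i(x^{k+1})$ and $h_{i,k}:=-\langle g_i(x^k),u^k\rangle\ge\delta_k$. We bound each slope by the corresponding decrease, as is done in [11, Lemma 4.2]. By (5), $\Delta_{i,k}\ge\rho\ell_k\delta_k$. By smoothness and (20), $\Delta_{i,k}\ge\ell_k(h_{i,k}-\kappa\delta_k)$. Together these give
$$\Delta_{i,k}\ge\frac\rho{2\kappa}\,\ell_kh_{i,k}. \tag{22}$$

Consider three consecutive iterations $k,k+1,k+2$, and let $V:=\|v^k\|$. We claim that, for every $i$,
$$F_i(x^k)-F_i(x^{k+3})\ge\gamma'\,\frac{cV^2}L,\qquad\gamma':=\frac{\rho(1-\sigma)}{384\kappa^2B^2}. \tag{23}$$

*Case (a): $\delta_j\ge V/(8\kappa)$ for $j=k$ or $j=k+1$.* Then $\Delta_{i,j}\ge\rho(1-\sigma)V^2/(64\kappa^2L)$, which implies (23).

*Case (b): $\delta_k,\delta_{k+1}<V/(8\kappa)$.* By (20), $\|v^{k+1}\|$ and $\|v^{k+2}\|$ lie in $[V/2,3V/2]$. For $j=k+1,k+2$, the test (6) and (21) give $\delta_j\ge cV/(8B)$, so
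$$\ell_j\ge\frac{(1-\sigma)cV}{8BL}. \tag{24}$$
Now use $v^{k+2}=d^{k+2}-\beta_{k+2}d^{k+1}$ and
$$|\langle g_i(x^{k+2}),u^{k+1}\rangle|\le h_{i,k+1}+L\ell_{k+1}\le3\kappa h_{i,k+1}.$$
By Lemma 1(a) and (21),
$$\frac{V^2}4\le-\langle g_i(x^{k+2}),v^{k+2}\rangle\le6\kappa BV\,(h_{i,k+1}+h_{i,k+2}).$$
Thus $h_{i,k+1}+h_{i,k+2}\ge V/(24\kappa B)$, a bound that does not involve $c$. Combining it with (22) and (24) proves (23).

By (23), the definition of $\varphi$ and (3),
$$\varphi(x^{k+3})\le\varphi(x^k)-\gamma'cV^2/L\le(1-\gamma c)\,\varphi(x^k),\qquad\gamma:=2\gamma'/\kappa .$$
Since $\{\varphi(x^k)\}$ is nonincreasing, another application of (3) completes the proof. □

*Proof of Proposition 1:* For exact steps, $\ell_k\ge\delta_k/L$ and $F_i(x^k)-F_i(x^{k+1})\ge\nu\ell_k^2/2$. So the iterates and gradients are bounded, and $\ell_k\to0$.

Suppose that $\inf_k\|v^k\|>0$. Then
$$|\beta_{k+1}|\le L\ell_k\|v^{k+1}\|/\|v^k\|^2\to0 .$$
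Hence $\{d^k\}$ is bounded and $d^k-v^k\to0$. This keeps $\delta_k$ away from zero, which contradicts $\delta_k\le L\ell_k\to0$. Therefore $\liminf_k\|v^k\|=0$. Since $\{\varphi(x^k)\}$ is nonincreasing, (3) gives $v^k\to0$. □
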